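# The Regret Hierarchy of Sequential Budgeted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits on reward feedback rarely take the form of an allowance that can be saved forever. Unused queries expire, only a few can be stored, or requests are capped in every time window. We study sequential decision-making when queries are governed by an arbitrary finite-state mechanism, with deterministic, random or adversarial transitions, and when contexts or rewards may react to its state. We prove a complete classification: every mechanism has a *depth* $k\in\{0,1,\dots,\infty\}$, and its minimax regret is $\Theta(T^{1/(2-2^{-k})})$. Thus the possible rates are exactly $T,T^{2/3},T^{4/7},T^{8/15},\dots$ and their limit $\sqrt T$. The upper bound is a black-box reduction that covers adversarial bandits, linear bandits and reinforcement learning. For budgets with bounded storage, we find the minimax regret up to universal constants and show that storing $\Theta(\log\log T)$ queries is necessary and sufficient to match unlimited storage. Finally, for every mechanism, finite or not, a query schedule that ignores all contexts and rewards is minimax optimal up to logarithmic factors.

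## 1 Introduction

Regret minimization is well understood for multi-armed bandits (MABs), linear bandits and tabular reinforcement learning (RL), as long as every reward is observed. In many applications a reward is only seen on request, and requests are rationed. Efroni et al. (2021) modeled this by a non-decreasing budget $B(t)$ on the number of reward queries. They showed that spending the budget greedily works in stochastic environments but fails once contexts can react to the budget. Their remedy, confidence-budget matching (CBM), saves queries for the contexts that need them. It may hold a constant fraction of the entire budget in reserve.

Such savings are often impossible. A user who was left alone for a year will not answer fifty requests in a day, and the working hours of an annotator cannot be banked. Efroni et al. left open what happens when the budget expires, when the spare budget is bounded, or when it follows a random walk. They also asked what is achievable when the rewards are adversarial too. These are instances of one question:

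> *Which regret rates can a rule for rationing feedback impose, and what property of the rule decides the rate?*

We answer it for all finite-state rules. To each rule we attach a depth $k$, which roughly counts the queries that separate a rested agent from a state where it cannot query. The minimax regret is then of order $T^{\beta_k}$, where

$$\beta_k=\frac1{2-2^{-k}},\qquad \beta_\infty=\frac12 .$$

For example, "never query twice in a row" forces regret $T^{2/3}$, although it allows $T/2$ queries. "At most two queries in any hundred rounds" allows far fewer, yet gives the better rate $T^{4/7}$. The exponent is decided by the burst the agent can afford, and the long-run query rate only affects the constant.

We first prove the lower bounds, which already hold for stochastic rewards with $k+2$ contexts. We then give a reduction that separates querying from learning, and construct query schedules that match the lower bounds (Theorem 6). For bounded storage we also determine the dependence on every parameter (Theorem 7). Lastly, we show that separating querying from learning is nearly optimal under any rule at all (Theorem 8).

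## 2 Preliminaries

A parameter $\omega$ is fixed before the game and hidden from the agent. At round $t$, an adversary picks a model $e_t$ from a set that may depend on $\omega$. The model specifies a context $u_t$, the law of the feedback of each policy $\pi\in\Pi(u_t)$, and a gap $g_\omega(e_t,\pi)\in[-1,1]$. The agent sees $u_t$ and plays $\pi_t$. Its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T g_\omega(e_t,\pi_t).$$

We assume that either all gaps are non-negative or some model has all gaps equal to zero. The adversary may randomize. It knows the agent's algorithm and the whole past, but not the agent's current or future coin flips.

A problem is *$\alpha$-learnable*, for $\alpha\ge1$, if for each $n\le T$ some algorithm that observes all feedback has $\mathbb E[\mathrm{Reg}(n)]\le\alpha\sqrt n$ against every $\omega$ and every adversary.

**Adversarial MABs.** Here $e_t\in[0,1]^A$ is a reward vector, $\omega$ is the comparator arm, and $g_\omega(e,a)=e(\omega)-e(a)$. This problem is $O(\sqrt A)$-learnable (Audibert & Bubeck, 2010).

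**Stochastic Rewards with Adversarial Contexts.** Here $\omega$ is the instance and $e_t$ is the context. Linear bandits are $\tilde O(d)$-learnable (Abbasi-Yadkori et al., 2011). Episodic tabular RL with adversarial initial states and normalized returns is $\alpha$-learnable, with $\alpha$ polynomial in the problem size and $\log T$ (Azar et al., 2017).

**Budget Mechanisms.** A mechanism $\mathcal M$ has a countable set $\mathcal S$ of states and an initial state $s_1$. Some states are *blind*. The allowed *pairs* are $(s,0)$ for every $s$, and $(s,1)$ for every non-blind $s$. Each pair $z$ has a nonempty set $\Gamma(z)$ of distributions over $\mathcal S$.

At the start of round $t$, both players see $s_t$. Along with $\pi_t$, the agent chooses $q_t$ such that $(s_t,q_t)$ is allowed, and it observes the reward only if $q_t=1$. The adversary then chooses $\gamma\in\Gamma(s_t,q_t)$, and $s_{t+1}\sim\gamma$. The mechanism is *finite* if $\mathcal S$ and all $\Gamma(z)$ are finite. The agent knows $\mathcal M$ and $T$.

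The unit-cost model of Efroni et al. is the mechanism whose state records $B(t)$ and the number of past queries. Another example is the *bucket* with capacity $C\ge1$ and refill rate $\rho\in(0,1/2]$:

$$s_1=0,\qquad s_{t+1}=\min\{C,\;s_t-q_t+\xi_t\},\qquad \xi_t\sim\mathrm{Bernoulli}(\rho)\text{ i.i.d.}$$

Its only blind state is $0$.

**General Notations.** The *public history* at round $t$ is $(s_1,q_1,\dots,s_t)$. We write $R^*_T(\mathcal M)$ for the minimax expected regret of the two-armed adversarial MAB under $\mathcal M$, and $x\vee y=\max\{x,y\}$. In statements about a general finite mechanism, constants may depend on the mechanism, but never on $T$ or on the agent.

## 3 Lower Bounds for Budget Mechanisms

Our lower bounds use one family of instances. Fix a way of choosing transitions and a way of *marking* rounds, both functions of the public history. Under the null law $\mathbb P_0$, all rewards of the $A\ge2$ arms are independent fair coins. In instance $(a,\Delta)$, with $\Delta\le1/4$, arm $a$ instead has mean $1/2+\Delta$ on marked rounds.

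These are adversarial MAB instances. If the marking is determined by a context that is a function of $s_t$, they are also contextual bandits with stochastic rewards.

**Lemma 1.** *Suppose an agent has expected regret at most $R$ on every instance $(a,\Delta)$. Let $n$ be the number of marked rounds and $m$ the number of queries in them. If $x>0$, $y\ge0$ and $\delta=\mathbb P_0(n\ge x,\ m\le y)>0$, then*

$$R\ \ge\ \frac{\delta x}{512\sqrt{(1\vee \frac yA)\log(8/\delta)}}\ \ge\ \frac{\delta^2x}{1024\sqrt{1\vee \frac yA}} .$$

All proofs for this section are in Appendix A. The lemma says that a set of states in which the agent queries $y$ times can be visited only about $R\sqrt y$ times. We now iterate this restriction.

### 3.1 The Depth of a Finite Mechanism

A *selection* $P$ fixes one distribution $P(\cdot\mid z)\in\Gamma(z)$ for every pair $z$. A *flow* of $P$ is a function $f\ge0$ on the pairs such that

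$$f(s):=\sum_q f(s,q)=\sum_z f(z)P(s\mid z)\qquad\text{for all }s.$$

Starting from $U_{-1}=\emptyset$, define for $i\ge0$:

- $F_i$, the union of the supports of all flows with $f(s)=0$ for every $s\in U_{i-1}$;
- $U_i=\{s:(s,1)\notin F_i\}$, which includes all blind states;
- $W_i$, the set of states that appear in a pair of $F_i$;
- $D_i(P)$, the set of states from which the agent can reach $W_i$ with probability one under $P$.

In words, $F_i$ is what the agent can keep doing while avoiding $U_{i-1}$, and $U_i$ is where such an agent cannot keep querying. By induction, the sets $U_i$ increase and the others decrease. All are constant from $i=|\mathcal S|$ on, and we give their limits the index $\infty$. Also $D_0(P)=\mathcal S$, since never querying leads to a recurrent class, which supports a flow.

**Definition.** The *depth* of a finite mechanism is

$$k=\sup\{i\ge0:\ s_1\in D_i(P)\text{ for every selection }P\}\ \in\ \{0,\dots,|\mathcal S|-1\}\cup\{\infty\}.$$

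**Proposition 2.** *Under a finite mechanism of depth $k$, every agent has worst-case expected regret $\Omega(T^{\beta_k})$ on two-armed adversarial MABs. The same holds for two-armed contextual bandits with stochastic rewards and $k+2$ contexts (one context if $k=\infty$).*

For the bucket, a direct argument gives constants that are free of all parameters.

**Proposition 3.** *Under the bucket, with $A\ge2$ and $T\ge A/\rho$, every agent has worst-case expected regret at least*

$$2^{-37}\,\frac A\rho\Big(\frac{\rho T}A\Big)^{\beta_C}$$

*on $A$-armed adversarial MABs, and also on $A$-armed contextual bandits with stochastic rewards and $C+1$ contexts.*

The following sections match these bounds. The resulting rates for some natural rules are verified in Appendix F.

**Example (Budget Rules and Their Rates).**

- **Sliding window.** At most $C$ queries are allowed in any $N>C$ consecutive rounds. The depth is $C$ and the regret is $\Theta(T^{\beta_C})$.
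- **Expiration dates.** A query is granted every $N>C$ rounds and expires after $CN$ rounds, the oldest being used first. The depth is again $C$.
- **Random expiration.** If every pair of a finite mechanism can lead to a blind state, the depth is $0$ and the regret is linear.
- **Random walk.** Let $s_1=0$ and $s_{t+1}=0\vee(s_t-q_t+\xi_t)$, where $0$ is blind and the $\xi_t\in\{\pm1\}$ are i.i.d. with mean $\mu$. This mechanism is infinite, but the same tools apply. The regret is $\Theta(\sqrt T)$ if $\mu>0$, $\Theta(T^{2/3})$ if $\mu=0$, and $\Theta(T)$ if $\mu<0$.

## 4 The Scheduling Reduction: Separating Querying from Learning

A *scheduler* $\sigma$ maps the public history to a query probability $p_t$ and a *label* $\lambda_t\in[0,p_t]$. The labels come from a finite set, and $p_t=0$ in blind states. Let $n_\lambda$ be the number of rounds with label $\lambda$. The *cost* of $\sigma$ is

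$$\Psi(\sigma)=\sup\ \mathbb E\Big[n_0+\sum_{\lambda>0}\sqrt{n_\lambda/\lambda}\Big],$$

where the supremum is over the adversary's choices of transitions. The cost does not involve the learning problem.

> **Algorithm 1: Scheduling Reduction**
>
> **Require:** a scheduler, and a separate copy $\mathbb A_\lambda$ of a base algorithm for each label $\lambda>0$.
>
> For $t=1,\dots,T$:
> 1. Observe $s_t$ and $u_t$, and get $(p_t,\lambda_t)$ from the scheduler.
> 2. Play a policy drawn by $\mathbb A_{\lambda_t}$ for $u_t$ (any policy if $\lambda_t=0$).
> 3. Draw $V_t$ uniformly from $[0,1)$, and query if $V_t<p_t$.
> 4. If $V_t<\lambda_t$, give the round's outcome to $\mathbb A_{\lambda_t}$. Otherwise, that copy forgets the round.

**Theorem 4 (Black Box Reduction).** *For every mechanism, scheduler and $\alpha$-learnable problem, there is a base algorithm with which Algorithm 1 satisfies, against every adversary,*

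$$\mathbb E[\mathrm{Reg}(T)]\le \mathbb E\Big[n_0+6\alpha\sum_{\lambda>0}\sqrt{n_\lambda/\lambda}\Big]\le 6\alpha\,\Psi(\sigma).$$

The proofs for this section are in Appendix B. Combined with subsampling in the style of Cesa-Bianchi et al. (2005), the theorem extends the guarantee of CBM to the setting where rewards, contexts and budgets are all adversarial.

**Corollary 5.** *For every $\alpha$-learnable problem and $T\ge2$, there is an agent that satisfies, for every adaptively chosen non-decreasing budget,*

$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\alpha\sqrt T+\alpha\sqrt{\log T}\sum_{t=1}^T\mathbb E\big[(1\vee B(t))^{-1/2}\big]\Big).$$

## 5 The Flow-Mixing Principle

The proof of Proposition 2 shows that an agent with regret $R$ can spend only about $b_i$ rounds outside $F_i$, where

$$b_0=1,\qquad b_{i+1}=R\sqrt{b_i},\qquad\text{that is,}\qquad b_i=R^{\,2-2^{1-i}}. \tag{1}$$

Flow mixing uses all of these allowances at once. A sum of flows is a flow, so we can prescribe how much time is spent in each $F_i$ and read off the query probabilities.

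> **Algorithm 2: Flow Mixing** (one selection, $1\le k<\infty$)
>
> 1. Set $R=T^{\beta_k}$, so that $b_{k+1}=T$.
> 2. Fix flows $f_i$ with support $F_i$, independent of $T$. Let $f=\sum_{i=0}^k b_{i+1}f_i$.
> 3. Steer the mechanism to $W_k$, using label $0$.
> 4. From then on, in state $s$, use $p(s)=f(s,1)/f(s)$, which is $0$ in blind states. Use label $p(s)$ if $s\in W_1$ and label $0$ otherwise.

### 5.1 Finite Mechanisms

**Theorem 6 (Classification).** *Every finite mechanism of depth $k$ has a scheduler of cost $O(T^{\beta_k})$. Hence every $\alpha$-learnable problem can be learned under it with expected regret $O(\alpha T^{\beta_k})$, and*

$$R_T^*(\mathcal M)=\Theta\big(T^{1/(2-2^{-k})}\big).$$

*Proof sketch.* Under Algorithm 2, a state of $W_i\setminus W_{i+1}$ is visited $O(b_{i+1})$ times in expectation. Its query probability is of order at least $b_i/b_{i+1}$, so its cost is $O(b_{i+1}/\sqrt{b_i})=O(R)$. When the adversary has a choice of transitions, we interleave the schedulers of the different selections so that each one sees a legal run of its own mechanism. The full proof is in Appendix C. ∎

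By Proposition 2, the exponent is also tight for linear bandits and RL, whenever they are large enough to contain $k+2$ separate two-armed problems.

**Remark.** For $k=\infty$, the proof gives an agent that queries in all but $O(1)$ rounds in expectation. So any finite mechanism that forces an unbounded expected number of skipped queries makes the regret polynomially larger than $\sqrt T$.

### 5.2 Bounded Storage

For the bucket, the principle gives a simple rule: *when $j$ units are missing, query with probability $\frac\rho2\eta^{2^j}$*, for a suitable $\eta\le1$ (see Appendix D).

**Theorem 7 (The Price of Bounded Storage).** *For all $C\ge1$, $\rho\le1/2$, $A\ge2$ and $T\ge A/\rho$, the minimax regret of the $A$-armed adversarial MAB under the bucket is*

$$\Theta\bigg(\frac A\rho\Big(\frac{\rho T}{A}\Big)^{1/(2-2^{-C})}\bigg),$$

*with universal constants. The upper bound holds for every $O(\sqrt A)$-learnable problem.*

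Unlimited storage corresponds to $C\ge T$ and gives $\Theta(\sqrt{AT/\rho})$. Since $\beta_C-\frac12=\Theta(2^{-C})$, this rate is attained if and only if $C\ge\log_2\log(2\rho T/A)-O(1)$. Storing budget is therefore necessary, as Efroni et al. argued, but a doubly logarithmic reserve is enough.

### 5.3 General View on Scheduling for Arbitrary Mechanisms

CBM decides when to query by looking at confidence intervals, whereas schedulers never look at the data. The next result, proved in Appendix E, shows that this loses little in the worst case under any mechanism.

**Theorem 8 (Scheduling Is Universal).** *There is a universal constant $K$ such that for every mechanism, finite or not, and every $T\ge2$,*

$$R^*_T(\mathcal M)/K\ \le\ \inf_\sigma\Psi(\sigma)\ \le\ K\,R^*_T(\mathcal M)\log^3T .$$

*In particular, every $\alpha$-learnable problem can be learned under $\mathcal M$ with expected regret $O(\alpha R^*_T(\mathcal M)\log^3T)$.*

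## 6 Related Work

**Sequential Budgeted Learning (Efroni et al., 2021).** This is the closest work. It treats stochastic rewards and budgets that never decrease. Its counterexample to greedy querying shows a special context whenever the budget is empty, which is the first step of our iterated lower bound. Unlike ours, its results include arm-dependent costs, high-probability bounds and gains from sparse rewards. Merlis et al. (2021) study problem-dependent trade-offs between queries and regret.

**Label Efficient Prediction (Cesa-Bianchi et al., 2005).** Querying at random originates in this literature, where the constraint is a bound on the cumulative number of queries. Seldin et al. (2014) charge a price per observation and obtain $T^{2/3}$ rates. Neither model limits how much budget can be saved.

**Capacity-Constrained Learning with Delays (Ryabchenko et al., 2025).** There, only $C$ delayed rounds can be tracked at once, and a scheduler is likewise kept separate from the learner. With fixed delays and no preemption, the constraint is a sliding window. Their adversary is oblivious, and for fixed delays their regret scales as $\sqrt T$ at every capacity. Ryabchenko et al. (2026) list adaptive adversaries as an open direction. Our results show that the exponent changes when the adversary sees the state of the window, even without delays.

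**Batched Bandits (Perchet et al., 2016; Gao et al., 2019).** The exponent $\beta_k$ and recursion (1) also govern stochastic bandits with $k+1$ batches. There, all rewards are observed and the recursion runs over consecutive periods of time. Here it runs over nested sets of states, which are revisited throughout the game.

**Classification Theorems (Bartók et al., 2014; Alon et al., 2015).** Finite partial-monitoring games and feedback graphs admit only the nontrivial exponents $1/2$, $2/3$ and $1$. Finite budget mechanisms add an infinite sequence between the first two.

**Tools from Control and Games.** The supports of flows are unions of end components (de Alfaro, 1997). Removing them repeatedly resembles facial reduction, which also produces exponents $2^{-k}$ (Sturm, 2000). The interleaving argument in Appendix C adapts an induction of Gimbert & Zielonka (2004), extended to stochastic games by Gimbert & Kelmendi (2023).

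## 7 Summary and Discussion

We determined the minimax regret exponent of every finite-state rule for rationing feedback, found the price of bounded storage, and showed that data-independent schedules are nearly optimal under every rule. Several questions remain.

**Hidden states.** Our agent observes the state of the mechanism. When it does not, for example when a user's patience is latent, other exponents may appear.

**Dependence on the mechanism.** The constants in Theorem 6 can be large, and our construction for adversarial transitions uses one scheduler per selection. We do not know whether the depth can be computed in polynomial time in that case.

**Action-dependent costs.** If transitions depend on the queried arm, steering the mechanism may itself cause regret. Classifying such mechanisms would require combining depth with the gaps of the problem.

## Appendix

We use two existing results.

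**Hoffman's bound** (Hoffman, 1952). For every real matrix $Q$ there is a constant $K$ such that, for each $\nu\ge0$, some $f\ge0$ satisfies $Qf=0$ and $\|\nu-f\|_1\le K\|Q\nu\|_1$.

**Reachability** (Baier & Katoen, 2008, Chapter 10). In a finite Markov decision process, one stationary deterministic policy maximizes the probability of reaching a given set from all states simultaneously.

## A Lower Bounds for Budget Mechanisms

### A.1 Proof of Lemma 1

Let $J=\lfloor4y/A\rfloor$. Let $E_a$ be the event that $n\ge x$, arm $a$ is played in at most half of the marked rounds, and it is queried in at most $J$ of them.

On $\{n\ge x,\ m\le y\}$, at most one arm violates the second condition and at most $A/4$ arms violate the third. So at least $3A/4-1\ge A/4$ of the events $E_a$ hold. By averaging, some arm $a$ has $\mathbb P_0(E_a)\ge\delta/4$.

Put $\ell=\log(8/\delta)$ and $\Delta=1/\big(8\sqrt{(1\vee J)\ell}\big)$. Generate the rewards of the queried, marked pulls of $a$ from a list drawn in advance. Then $E_a$ is determined by the first $J$ entries of the list and by independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_{a,\Delta}$.

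Let $\Sigma$ be the sum of these entries. By Hoeffding's inequality, $\Sigma\ge J/2-\sqrt{J\ell/2}$ except with $\mathbb P_0$-probability at most $\delta/8$. When this holds, the log-likelihood ratio of the entries is

$$\frac J2\log(1-4\Delta^2)+\Big(\Sigma-\frac J2\Big)\log\frac{1+2\Delta}{1-2\Delta}\ \ge\ -\frac52J\Delta^2-5\Delta\sqrt{J\ell/2}\ \ge\ -\log2 .$$

Hence $\mathbb P_{a,\Delta}(E_a)\ge\frac12(\frac\delta4-\frac\delta8)=\frac\delta{16}$.

The expected regret equals $\Delta$ times the expected number of marked rounds in which $a$ is not played, so $R\ge\Delta\cdot\frac x2\cdot\frac\delta{16}$. The first inequality now follows from $1\vee J\le4(1\vee\frac yA)$, and the second from $\ell\le4/\delta^2$. ∎

### A.2 Proof of Proposition 2

Let $R$ bound the agent's expected regret. Marking all rounds and taking $x=y=T$ in Lemma 1 gives $R\ge\sqrt T/1024$. This settles $k=\infty$. Replacing $R$ by $1024R$, we may also assume $R\ge1$.

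For finite $k$, fix a selection $P$ with $s_1\notin D_{k+1}(P)$, and let the adversary always use it. In the contextual version, the context is the least $i\le k$ with $s_t\in U_i$, or $k+1$ if there is none. Define

$$X_i=|\{t\le T:s_t\in U_i\}|,\qquad Y_i=|\{t\le T:(s_t,q_t)\notin F_i\}| .$$

Write $Y\preceq b$ if for every $\varepsilon>0$ there is a $K$, depending only on $\mathcal M$ and $\varepsilon$, with $\mathbb P_0(Y>Kb)\le\varepsilon$.

**Step 1: if $i\le k$, $b\ge1$ and $Y_i\preceq b$, then $X_i\preceq R\sqrt b$.** Mark the rounds with $s_t\in U_i$. A query in such a round uses a pair outside $F_i$, so $m\le Y_i$. Lemma 1 gives, for $y\ge1$,

$$\mathbb P_0(X_i\ge x,\ Y_i\le y)^2\le1024R\sqrt y/x,$$

which proves the step.

**Step 2: if $b\ge1$ and $X_{i-1}\preceq b$, then $Y_i\preceq b$.** Fix $x\ge0$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ such that at most $x$ of $s_1,\dots,s_t$ lie in $U_{i-1}$. Let $\nu(z)$ be the expected number of rounds $t\le\tau$ that use the pair $z$. The event $\{t\le\tau\}$ is determined by $s_1,\dots,s_t$, so

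$$\sum_z\nu(z)P(s\mid z)-\sum_q\nu(s,q)=\mathbb P_0(s_{\tau+1}=s)-\mathbb 1\{s_1=s\}.$$

Thus $\nu$ violates the flow equations by at most $2$ in $\ell_1$, and it has mass at most $x$ on the states of $U_{i-1}$. By Hoffman's bound, $\nu$ is within $K(x+2)$ of a flow that vanishes on $U_{i-1}$. Such a flow is supported in $F_i$, so $\nu$ has mass at most $K(x+2)$ outside $F_i$.

On $\{X_{i-1}\le x\}$ we have $\tau=T$. Markov's inequality therefore gives

$$\mathbb P_0(X_{i-1}\le x,\ Y_i\ge y)\le K(x+2)/y,$$

which proves the step.

**Combining the steps.** Since $X_{-1}=0$, Step 2 gives $Y_0\preceq1$. Alternating the two steps gives $Y_{k+1}\preceq b_{k+1}=R^{2-2^{-k}}$, with $b_i$ as in (1).

The maximal probability of reaching $W_{k+1}$ from $s_1$ is attained, so it equals $1-\kappa$ for some $\kappa>0$ that depends only on $\mathcal M$. Hence $\mathbb P_0(Y_{k+1}=T)\ge\kappa$. Taking $\varepsilon=\kappa/2$ yields $T\le KR^{2-2^{-k}}$. ∎

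### A.3 Proof of Proposition 3

In the contextual version, take $u_t=s_t$. Let $R$ bound the regret, and put $\zeta=\rho T/A\ge1$ and $r=2^{13}\rho R/A$.

The expected number of queries is at most $\rho T$. Lemma 1, with all rounds marked, $x=T$, $y=2\rho T$ and $\delta\ge1/2$, gives $r\ge1$.

For $0\le i\le C$, let $X_i$ count the rounds with $s_t\le i$, and let $Y_i$ count the queries in those rounds. Note that $Y_0=0$ and $X_C=T$.

Fix $i<C$ and let $h(s)=\min\{s,i+1\}$. Given the past and $q_t$, the expected increment of $h$ is $\rho-q_t$ if $s_t\le i$, is $-(1-\rho)q_t$ if $s_t=i+1$, and is $0$ otherwise. In all cases it is at most

$$\rho\,\mathbb 1\{s_t\le i\}-\tfrac12q_t\mathbb 1\{s_t\le i+1\}.$$

Sum this up to the last round by which $\{0,\dots,i\}$ has been visited at most $x$ times. Since $h(s_1)=0$ and $h\ge0$, the expected number of queries made in states $\le i+1$ by then is at most $2\rho x$. As in Step 2 above,

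$$\mathbb P_0(X_i\le x,\ Y_{i+1}>y)\le2\rho x/y. \tag{2}$$

Set $y_0=0$ and $v_i=1\vee\frac{y_i}A$, and for $0\le i\le C$ define

$$\varepsilon_i=2^{i-C-3},\qquad x_i=2^{12}\varepsilon_i^{-2}R\sqrt{v_i},\qquad y_{i+1}=2\rho x_i/\varepsilon_i .$$

Lemma 1 gives $\mathbb P_0(X_i\ge x_i,\ Y_i\le y_i)\le\varepsilon_i$. For $i<C$, (2) gives $\mathbb P_0(X_i\le x_i,\ Y_{i+1}>y_{i+1})\le\varepsilon_i$. These probabilities sum to less than $1/2$, so with positive probability none of the events occurs. In that case, induction from $Y_0=0$ gives $T=X_C<x_C$. Hence $\zeta\le v_{C+1}$.

Since $r\ge1$, we have $v_{i+1}=r\varepsilon_i^{-3}\sqrt{v_i}$. Unrolling this,

$$\zeta\le\prod_{j=0}^C\big(r\,2^{3(j+3)}\big)^{2^{-j}}\le2^{24}\,r^{2-2^{-C}} .$$

Thus $r\ge2^{-24}\zeta^{\beta_C}$, as claimed. ∎

## B The Scheduling Reduction

### B.1 Proof of Theorem 4

**The base algorithm.** The bound $\alpha\sqrt n$ remains valid if the adversary may stop early, since it could always continue with non-negative gaps. Run the algorithms for horizons $1,2,4,\dots$ one after another. If the adversary stops after $\tau\le T$ rounds, then

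$$\mathbb E[\mathrm{Reg}(\tau)]\le\sum_{i\ge0}\mathbb P(\tau\ge2^i)\,\alpha2^{i/2}\le4\alpha\,\mathbb E\sqrt\tau. \tag{3}$$

We implement this algorithm by drawing each policy afresh from its conditional law, given the rounds received so far and the current context.

**A single label.** Fix $\lambda>0$. Let $I_t=\mathbb 1\{\lambda_t=\lambda,\ V_t<\lambda\}$, $m=\sum_tI_t$ and $g_t=g_\omega(e_t,\pi_t)$. Since $V_t$ is independent of the past, of $e_t$ and of $\pi_t$,

$$\mathbb E\sum_{t:\lambda_t=\lambda}g_t=\frac1\lambda\,\mathbb E\sum_tI_tg_t .$$

The rounds with $I_t=1$ form an unbudgeted game for $\mathbb A_\lambda$ against the following adversary. It simulates the whole budgeted game, drawing $V_t$ before $\pi_t$. If $I_t=1$, it presents $e_t$ to $\mathbb A_\lambda$. Otherwise it samples the policy itself, which it can do because it knows the history of every copy. It stops when the simulation ends. By (3), $\mathbb E\sum_tI_tg_t\le4\alpha\,\mathbb E\sqrt m$.

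Let $N_t$ be the number of rounds up to and including $t$ with label $\lambda$. If $n_\lambda>0$, then

$$2\sqrt m\le\sqrt{\lambda n_\lambda}+\frac m{\sqrt{\lambda n_\lambda}}\le\sqrt{\lambda n_\lambda}+\sum_{t:\lambda_t=\lambda}\frac{I_t}{\sqrt{\lambda N_t}} .$$

The last sum has expectation $\mathbb E\sum_{i=1}^{n_\lambda}\sqrt{\lambda/i}\le2\,\mathbb E\sqrt{\lambda n_\lambda}$. So $\mathbb E\sqrt m\le\frac32\mathbb E\sqrt{\lambda n_\lambda}$, and label $\lambda$ contributes at most $6\alpha\,\mathbb E\sqrt{n_\lambda/\lambda}$. Label $0$ contributes at most $\mathbb E n_0$. ∎

### B.2 Proof of Corollary 5

Let $L=8(1+\log_2T)$ and $B_j=B(2^j)$. In the block $2^j\le t<2^{j+1}$, use $p_t=\lambda_t=0$ if $B_j<L$ or the state is blind. Otherwise, let $p_t=\lambda_t$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ that is at most $B_j/(L2^j)$.

For $t$ in block $j$, monotonicity of the budget gives $\sum_{i\le t}p_i\le B_j/8$. The process $\exp\sum_{i\le t}(q_i-2p_i)$ is a supermartingale, so with probability at least $1-1/T$ it never exceeds $T$. On this event, throughout every block with $B_j\ge L$, the total number of queries is at most $B_j/4+\log T\le B_j-1$. Blind states in such blocks therefore add at most $1$ to $\mathbb E n_0$.

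Apart from this, block $j$ adds at most $2^{j/2}+2^j\sqrt{2L/(1\vee B_j)}$ to $n_0+\sum_{\lambda>0}\sqrt{n_\lambda/\lambda}$. Finally,

$$2^j(1\vee B_j)^{-1/2}\le2\sum_{2^{j-1}<t\le2^j}(1\vee B(t))^{-1/2}.$$

Summing over $j$ and applying the first bound of Theorem 4 proves the claim. ∎

## C Flow Mixing for Finite Mechanisms: Proof of Theorem 6

By Proposition 2 and Theorem 4, it suffices to construct the scheduler. For $k=0$, use label $0$ throughout. So fix $k\ge1$.

Call a scheduler *informed* if it may also see the distributions chosen by the adversary in past rounds. The next lemma does not refer to the initial state of the mechanism.

**Lemma 9.** *Every finite mechanism has a set $G\supseteq\bigcap_PD_k(P)$ with the following property. For every $T$ and every starting state in $G$, some informed scheduler uses finitely many values of $(p_t,\lambda_t)$, has cost $O(T^{\beta_k})$, and almost surely keeps $s_1,\dots,s_{T+1}$ in $G$ against every adversary.*

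*Proof.* We use induction on $\sum_z(|\Gamma(z)|-1)$.

**Base case: a single selection $P$.** Take $G=D_k(P)$. A stationary deterministic policy reaches $W_k$ almost surely from every state of $G$. It cannot leave $G$ before doing so, and its expected hitting time is finite because the chain is finite. The steering phase thus costs $O(1)$. Let $s^\circ\in W_k$ be the state where it ends.

If $k=\infty$, every $s\in W_\infty$ lies outside $U_\infty$. So $(s,1)\in F_\infty$, and all successors of this pair lie in $W_\infty$. The scheduler uses $p_t=\lambda_t=1$ from now on, at cost at most $\sqrt T$.

If $k<\infty$, use Algorithm 2. By the flow equations, $s\mapsto f(s)$ is an invariant measure of the resulting Markov chain on $W_0$. Since $f(s^\circ)>0$, the state $s^\circ$ is recurrent. Every state that the chain can reach leads back to $s^\circ$ almost surely, and so lies in $G$.

The point mass at $s^\circ$ is dominated by the invariant measure $f/f(s^\circ)$, and transitions preserve this domination. Since $f(s^\circ)\ge Tf_k(s^\circ)$, the expected number of visits to $s$ is at most

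$$Tf(s)/f(s^\circ)=O(f(s)).$$

Let $i\le k$ be the largest index with $s\in W_i$. The $b_j$ are non-decreasing, so $f(s)=O(b_{i+1})$. If $i=0$, the state has label $0$ and contributes $O(b_1)=O(R)$.

If $i\ge1$, then $s\notin U_{i-1}$. Thus $(s,1)\in F_{i-1}$ and $f(s,1)=\Omega(b_i)$. By subadditivity of the square root and Jensen's inequality, the state contributes at most

$$O\Big(\sqrt{f(s)/p(s)}\Big)=O\Big(f(s)\big/\sqrt{f(s,1)}\Big)=O\big(b_{i+1}/\sqrt{b_i}\big)=O(R).$$

Summing over the states gives cost $O(R)=O(T^{\beta_k})$.

**Induction step.** Take a pair $z$ with $|\Gamma(z)|\ge2$, and split $\Gamma(z)$ into nonempty parts $\Gamma_0$ and $\Gamma_1$. Let $\mathcal M_j$ be the mechanism with $\Gamma(z)$ replaced by $\Gamma_j$. Let $G_j$ and $\sigma_j$ be the set and schedulers given by the induction hypothesis. Every selection of $\mathcal M_j$ is a selection of $\mathcal M$, so both $G_0$ and $G_1$ contain $\bigcap_PD_k(P)$.

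*Case 1: for some $j$, a distribution $\gamma\in\Gamma_j$ has $\gamma(G_j)<1$.* Then $\sigma_j$ almost surely never plays $z$, since otherwise the adversary could answer with $\gamma$ and leave $G_j$. The mechanisms $\mathcal M$ and $\mathcal M_j$ agree until $z$ is played. So $G_j$ and $\sigma_j$ work for $\mathcal M$.

*Case 2: for both $j$, every $\gamma\in\Gamma_j$ is supported in $G_j$.* Let $G=G_0\cup G_1$. From a starting state in $G_j$, give control to $\sigma_j$. Whenever $z$ is played and answered by some $\gamma\in\Gamma_{j'}$, give control to $\sigma_{j'}$, as follows.

- If $\sigma_{j'}$ has never had control, start it at the new state, which lies in $G_{j'}$.
- Otherwise, its most recent move was $z$. Tell it that this move was answered by $\gamma$ and led to the new state.

The rounds controlled by $\sigma_j$ form an initial part of a legal run of $\mathcal M_j$. The adversary in that run privately simulates the rounds of the other scheduler, and continues arbitrarily if the real game ends. So all states stay in $G$.

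The function $n_0+\sum_{\lambda>0}\sqrt{n_\lambda/\lambda}$ is monotone and subadditive in the counts. Hence the cost is at most the sum of the worst-case costs of $\sigma_0$ and $\sigma_1$. ∎

**Removing the extra information.** If the depth is $k$, then $s_1\in G$. Restrict schedulers to $(0,0)$ and the finitely many values of $(p,\lambda)$ used in Lemma 9. Minimizing the cost over informed schedulers is then a finite game of perfect information.

The transitions and payoff of this game depend only on the position $(t,s_t,\text{label counts so far})$. Backward induction gives an optimal scheduler that is a function of the position, and hence of the public history. Its cost is at most that of Lemma 9. ∎

For $k=\infty$, the same proof with payoff $n_0$ and labels in $\{0,1\}$ gives $\mathbb E n_0=O(1)$. This proves the remark in Section 5.1.

## D Flow Mixing for Bounded Storage: Proof of Theorem 7

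The lower bound is Proposition 3. For the upper bound, let $\zeta=\rho T/A$ and $k=\min\{C,\lceil\sqrt\zeta\rceil\}$. Since $\beta_k\le\frac12+2^{-k-1}$ and $2^{-\sqrt\zeta}\log\zeta$ is bounded, we have $\zeta^{\beta_k}=O(\zeta^{\beta_C})$.

The agent emulates a bucket of capacity $k$, fed by the real arrivals. An arrival is unobservable only when $s_t=C$ and $q_t=0$, and then the agent substitutes a fresh $\mathrm{Bernoulli}(\rho)$ variable. By induction, the emulated stock never exceeds the real one. So we may assume that the capacity is $k$.

First wait with label $0$ until the bucket is full. This takes $k/\rho\le2\sqrt\zeta/\rho$ rounds in expectation. Put $\eta=\zeta^{-1/(2^{k+1}-1)}$. When $j<k$ units are missing, use query probability and label $p_j=\frac\rho2\eta^{2^j}$. Set $p_k=0$.

The number of missing units is a birth-death chain. It has an invariant measure with $\mu_0=1$ and

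$$\mu_{j+1}=\mu_j\,\frac{p_j(1-\rho)}{\rho(1-p_{j+1})}\le\frac{\mu_j\,\eta^{2^j}}2,\qquad\text{so}\qquad \mu_j\le2^{-j}\eta^{2^j-1}.$$

As in Appendix C, the chain started at $0$ visits $j$ at most $T\mu_j$ times in expectation. By Theorem 4 with $\alpha=O(\sqrt A)$, the regret after the waiting phase is at most

$$T\mu_k+6\alpha\sum_{j<k}\sqrt{\frac{T\mu_j}{p_j}}\ \le\ \frac A\rho\,\zeta\eta^{2^k-1}+O\Big(\frac A\rho\sqrt{\frac\zeta\eta}\Big)\sum_{j\ge0}2^{-j/2}.$$

Both $\zeta\eta^{2^k-1}$ and $\sqrt{\zeta/\eta}$ equal $\zeta^{\beta_k}$. ∎

## E Arbitrary Mechanisms: Proof of Theorem 8

The left inequality follows from Theorem 4. For the right one, note that $R^*_T(\mathcal M)\ge1/2$, since the adversary can reward one unknown arm in the first round and nothing later. Take a two-armed agent with worst-case regret at most $R=2R^*_T(\mathcal M)\ge1$.

**The scheduler.** Feed this agent fair-coin rewards and the states $s_1,\dots,s_t$. Let $p_t$ be its conditional probability of querying given $q_1,\dots,q_{t-1}$, with $p_t=0$ on impossible histories. Then $p_t$ is a function of the public history.

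Let $J=\lceil\log_2T\rceil$. Put round $t$ in class $j\in\{1,\dots,J-1\}$ if $p_t\in(2^{-j},2^{1-j}]$, and in class $J$ if $p_t\le2^{1-J}$. Give label $0$ to the first $2^j$ rounds of class $j$, and label $2^{-j}$ to the rest. All rounds of class $J$ get label $0$, so $\lambda_t\le p_t$ always holds.

**Its cost.** By backward induction, the supremum defining $\Psi$ may be restricted to transition choices that are functions of the public history. Fix such a choice. The public history then has the same law under the scheduler as under the agent with $\mathbb P_0$.

Fix a class $j$, let $N$ be its size, and put $\lambda=2^{-j}$. The class contributes at most $2\phi(N)$ to the cost, where $\phi(x)=x/\sqrt{1\vee\lambda x}$.

For a power of two $x\le T$, mark the first $x$ rounds of the class. Their query probabilities sum to at most $2\lambda x$, so $\mathbb E e^m\le e^{4\lambda x}$. With $y=4\lambda x+\log T$, Markov's inequality gives

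$$\delta:=\mathbb P_0(N\ge x,\ m\le y)\ge\mathbb P_0(N\ge x)-1/T.$$

Either $\delta\le1/T$, or the first bound of Lemma 1 gives $\delta=O(R\log T/\phi(x))$. In both cases $\phi(x)\,\mathbb P_0(N\ge x)=O(R\log T)$.

Since $\phi(N)\le2\phi(x)$ for $x\le N<2x$, summing over $x$ gives $\mathbb E\phi(N)=O(R\log^2T)$. Summing over the $J$ classes proves the bound. The last claim follows from Theorem 4. ∎

## F Verification of the Examples

**Sliding window and expiration dates.** Both mechanisms are deterministic, so flows are non-negative combinations of closed walks. For the window, the state is the list of the last $N-1$ decisions. For expiration, it is the phase within the period and the stock $c$, which becomes $\min\{C,c+1\}$ at each new period.

Call a state *rested* if the window is empty or, respectively, if a period starts with stock $C$. Not querying leads to the rested state from everywhere. Starting there, fewer than $C$ queries never lead to a blind state.

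We claim that for $0\le i\le C$, every closed walk through the rested state with at most $C-i$ queries lies in $F_i$. This is clear for $i=0$. For $i\ge1$, take a state $s$ on such a walk. Follow the walk to $s$, query, and then rest. This closed walk has at most $C-i+1$ queries, so $(s,1)\in F_{i-1}$. The original walk therefore avoids $U_{i-1}$, which proves the claim. Hence the depth is at least $C$.

Conversely, if $(s,1)$ leads into $U_{i-1}$, then $s\in U_i$. So $U_C$ contains every state from which at most $C$ consecutive queries lead to a blind state. Since $N>C$, this covers every window state and every state at the start of a period. All closed walks thus meet $U_C$, and $W_{C+1}=\emptyset$.

**Random expiration.** Choose a selection under which every pair can lead to a blind state. Every nonzero flow then has mass on $U_0$, so $W_1=\emptyset$.

**Random walk.** Let $X$ count the blind rounds, $m$ the queries, and $L$ the rounds with $s_t-q_t+\xi_t=-1$. Then

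$$s_{T+1}=\sum_t\xi_t-m+L .$$

Each round counted by $L$ leads to a blind state, and round $1$ is blind, so $L\le X$. Hence $0\le m\le\sum_t\xi_t+X$.

For the lower bounds, recall from Appendix A.2 that $R=\Omega(\sqrt T)$ always. Lemma 1 with the blind rounds marked gives $X\preceq R$.

- If $\mu<0$, then $X\ge|\mu|T/2$ with probability tending to one, so $R=\Omega(T)$.
- If $\mu=0$, then $m\preceq\sqrt T+R=O(R)$. Lemma 1 with all rounds marked gives $T=O(R^{3/2})$.

For the upper bounds, use a constant $p=\lambda$ in non-blind states, at cost at most $\mathbb E X+\sqrt{T/p}$.

- If $\mu=0$, then $\mathbb E X\le2\,\mathbb E L=2\,\mathbb E[s_{T+1}+m]=O(\sqrt T+pT)$, because $s_t$ is dominated by the reflected walk without queries. Take $p=T^{-1/3}$.
- If $\mu>0$, take $p=\mu/2$. Then $s_t\ge\sum_{i<t}(\xi_i-q_i)$, a sum whose increments have conditional mean at least $\mu/2$. Azuma's inequality gives $\mathbb E X=O(1)$. ∎
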